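# A Nearly Quadratic Upper Bound on the Convergence Time for Finite-State Quantized Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary voting and quantized consensus on a connected network of $N$ anonymous nodes, where at each step a random node calls a random neighbor. The standard finite-state algorithms converge in $O(N^3\log N)$ expected steps, and they need order $N^3$ steps on a line. We show that finite memory does not force a cubic cost. For every $\varepsilon>0$ and every fixed range of input values, we construct a randomized finite-state protocol that is correct with probability one and converges in $O(N^{2+\varepsilon})$ expected steps on every connected graph. The number of states depends only on $\varepsilon$ and the range. Nodes know neither $N$ nor their degrees, and they cannot tell their neighbors apart. Convergence means that the outputs are correct from that step on. Internal states may keep changing, and the outputs are estimates rather than conserved loads. Every voting protocol needs $\Omega(N^2)$ steps on a line, so the exponent 2 is optimal. The main tool is a system of random walks that interact only in large groups. Its density decays with the same exponent on every graph, which gives the nodes timers that grow with the age of the network.

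## I. Introduction

Quantized consensus asks a network to agree on the average of its values, or on the majority of its votes, when a node can store and send only a few bits. The two basic algorithms are the quantized gossip of Kashyap, Başar and Srikant [2] and the four-state voting rule of Bénézit, Thiran and Vetterli [3]. They need no identifiers and no knowledge of the network, and they are correct on every connected graph. The central question is how fast an algorithm with these properties can be.

After work of Zhu and Martínez [4] and Draief and Vojnović [5], Shang, Cuff, Hui and Kulkarni [1] bounded the expected convergence time of both algorithms by $O(N^3\log N)$ steps, for a fixed range of values. Little more can be gained by analysis, since values move by random walks and two walks need order $N^3$ steps to meet on a line. With real-valued messages and an estimate of $N$, Olshevsky [7] obtained a number of rounds linear in $N$, which corresponds to order $N^2$ steps. Başar, Etesami and Olshevsky [6] asked whether a quantized protocol can match this on every fixed graph.

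Recent bounds for general graphs still depend on random walks. The load-balancing bound of [8] and the majority protocol of [9], which has polylogarithmically many states, scale with the relaxation time and are cubic on a cycle. Fast finite-state protocols are known on special graphs. Kosowski and Uznański [11] treat the complete graph. Rybicki, Solnerzik and Vacus [10] obtain $O(N^2\log N)$ steps on trees of bounded degree, even for the stronger notion of stabilization. These works choose a uniformly random edge at each step, which agrees with our model on regular graphs. One obstacle on general graphs is that known phase clocks require parameters of the graph [12]. To our knowledge, no finite-state protocol was known to be subcubic on all graphs.

This paper makes the following contributions.

- For a fixed range of inputs, we give randomized finite-state protocols for both problems with expected convergence time $O(N^{2+\varepsilon})$ on every connected graph. This answers the question of [6] up to a factor $N^{\varepsilon}$, provided that the outputs need not conserve their sum. Section IV shows that this proviso is necessary in our model and that the exponent 2 cannot be lowered.
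- We build timers from finitely many states on an unknown graph. In the relevant range of times $t$, they measure prescribed powers of $t$ with an arbitrarily small error in the exponent.
- We use the timers to orient the graph toward a leader, with a bounded label at each node, so that every descending path can be traversed in nearly linear time.

The starting point is the estimate behind the hitting-time bound of [1]: the degrees along a shortest path sum to at most $3N$ (see also [15]). A local form of it shows that the biased random walk of [1] spreads at least as fast on any graph as on a line. This is enough to make collisions of four or more walkers behave as they do on a complete graph.

Several ingredients are borrowed. Stephenson [13] analyzed threshold coalescing walks on high-dimensional lattices. Slowly vanishing populations serve as clocks on the complete graph in [11], which also combines a fast fallible protocol with a slow exact one. Phases driven by epidemics go back to [14], and our restart wave is a variant of the excitable medium of [17].

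Section II states the problems. Section III constructs and analyzes the protocols. Section IV gives lower bounds on two particular graphs, and Section V concludes.

## II. Problem Statement

The network is a connected graph $G=(V,E)$ with $N\ge2$ nodes, and $d_v$ is the degree of $v$. As in [1], every node has a Poisson clock of rate 1. When its clock rings, the node *calls* a uniformly random neighbor. Each call is one *step*.

A *finite-state protocol* consists of a finite set of states, a map from inputs to states, a map from states to outputs, and an update rule. The rule computes new states for the caller and the callee from their two old states and a fixed number of fresh fair bits. The same protocol is used on every graph. In particular, both memory and messages have constant size.

### A. Binary Voting Consensus

Each node votes $+$, votes $-$, or abstains. We assume that one sign receives strictly more votes than the other.

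**Definition 1 (Convergence on Binary Voting Consensus).** The convergence time is the first step from which every node outputs the majority sign forever.

### B. Quantized Consensus

Each node has an input $Q_v\in\{0,\dots,K\}$. Let $q$ be the integer part of the mean of the inputs.

**Definition 2 (Convergence on Quantized Consensus).** The convergence time is the first step from which every output stays in $\{q,q+1\}$ forever.

*Remark 1.* For the algorithms of [2], [3], correct outputs stay correct once all nodes have them, so these definitions agree with those of [1]. In general, convergence is weaker than *stabilization*, which requires that no possible continuation could produce a wrong output. Our upper bounds concern convergence.

*Remark 2.* Our outputs are estimates of the mean. Their sum need not equal the sum of the inputs.

## III. Convergence Time Analysis

We prove the following two theorems.

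**Theorem 1.** *For every $\varepsilon>0$ there is a finite-state protocol for binary voting whose expected convergence time is $O(N^{2+\varepsilon})$ steps, on every connected graph and for every input with a strict majority.*

**Theorem 2.** *For every $\varepsilon>0$ and $K\ge1$ there is a finite-state protocol for quantized consensus whose expected convergence time is $O(N^{2+\varepsilon})$ steps, on every connected graph and for all inputs in $\{0,\dots,K\}$.*

The implied constants depend only on $\varepsilon$ and $K$. Both theorems reduce to the *sign problem*: the nodes hold integers $a_v\in[-A,A]$ with nonzero sum, where $A$ is fixed, and must output the sign of the sum.

Sections III-B to III-D construct the timers. Section III-E uses a rare signal to restart the computation. The last such signal in a long period comes shortly before time $N^{1+\varepsilon}$, when the timers have grown long enough to synchronize the network. Section III-F describes the program that then runs. Section III-G removes the possibility of error.

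### A. Definition and Notation

We measure *time* by the Poisson clocks. The gaps between calls are independent of the sequence of updates. Hence the expected convergence time in steps is $N$ times the expected convergence time in clock time.

Fix an integer $k\ge\max(100,36/\varepsilon)$ and put
$$n=k^2,\qquad P=n+32k,\qquad \kappa=n+35k .$$
The following quantities appear only in the analysis:
$$x=N^{1/n},\qquad L=(\ln N)^2,\qquad W=[x^{\kappa},\,x^{\kappa+4}].$$
Note that $x^{\kappa+4}\le\min(N^{1+\varepsilon},N^2)$. The letters $C,c$ denote positive constants that depend only on $k$ and $A$. We assume that $N$ exceeds such a constant, and treat smaller $N$ at the end of Section III-G.

**Channels.** The random bits assign each call to one of a fixed number $1/\nu$ of *channels*, uniformly. Different parts of the protocol use different channels, and spare channels do nothing. The calls from $u$ to a neighbor $v$ on one channel form a Poisson process of rate $\nu/d_u$, and all these processes are independent.

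A channel is *regular* if, for all neighbors $u,v$, every open interval of length $Ld_u$ in $[0,2N^3]$ contains a call from $u$ to $v$ on it. By a union bound, a channel is regular except with probability $N^{-\omega(1)}$.

The *weight* of a path is the sum of the degrees of its nodes. No node is adjacent to more than three nodes of a shortest path, so a shortest path has weight at most $3N$. On a regular channel, a bit that is passed on at every call therefore reaches all nodes within time $3NL$.

### B. The Biased Random Walk on the Weighted Graph

Consider the walk that crosses each edge $uv$ at rate
$$w_{uv}=\nu\Big(\frac1{d_u}+\frac1{d_v}\Big).$$
This is the biased random walk of [1] in continuous time. Its transition probabilities $p_t(u,v)$ are symmetric. Write $\bar p_t=\max_{u,v}p_t(u,v)$.

**Lemma 1.** *On every connected graph:*

*(a) $\bar p_t\le 2/N+C/\sqrt t$;*

*(b) $p_t(u,v)\ge 1/(2N)$ for $t\ge N^3$;*

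*(c) for $t\ge1$, the expected number of jumps by time $t$ is at most $Ct\log N$, from any start.*

*Proof.* Let $\mathcal E(f)=\sum_{uv\in E}w_{uv}(f(u)-f(v))^2$.

(a) We follow Nash's method [16]. Put $f=p_t(u,\cdot)$, $\varphi(t)=\sum_v f(v)^2$ and $M=\max f$, so that $M\ge\varphi$. Suppose $\varphi>2/N$. Then $S=\{f>M/2\}$ has $|S|<2/M<N$.

Take a shortest path $v_0,\dots,v_l$ from a maximizer of $f$ to $V\setminus S$. All neighbors of $v_0,\dots,v_{l-2}$ lie in $S$, so the degrees of these nodes sum to at most $3|S|$. With conductances $w$, the path from $v_0$ to $v_{l-1}$ thus has resistance at most $3|S|/\nu$.

The node $v_{l-1}$ has at least one neighbor outside $S$ and fewer than $|S|$ inside. Its edges to $V\setminus S$ therefore have total conductance at least $\nu/|S|$. By Cauchy–Schwarz, $(M/2)^2\le(4|S|/\nu)\,\mathcal E(f)$, and so
$$\varphi'=-2\mathcal E(f)\le-\nu M^3/16\le-\nu\varphi^3/16 .$$
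Hence $\varphi(t)\le\max\{2/N,\sqrt{8/(\nu t)}\}$ for every $u$. By Cauchy–Schwarz, the same bound holds for $\bar p_{2t}$.

(b) A shortest path has resistance at most $3N/\nu$. Thus $\sum_v f(v)^2\le(3N^2/\nu)\,\mathcal E(f)$ whenever $\sum_v f(v)=0$. This gives $|p_t(u,v)-1/N|\le e^{-\nu t/(3N^2)}$.

(c) Call a jump from $u$ to $v$ steep if $d_v<d_u/2$. The other jumps occur at total rate at most $3\nu$, and at most $\log_2N$ steep jumps can occur in a row. ∎

### C. A Particle System with the Same Decay on Every Graph

A *system of capacity $h$* keeps between $0$ and $h$ particles at each node, initially one. It uses $2h$ channels, named push-$i$ and pull-$i$ for $1\le i\le h$. Suppose $u$ calls $v$.

- On push-$i$, if $u$ has at least $i$ particles, it sends one to $v$.
- On pull-$i$, if $v$ has at least $i$ particles, it sends one to $u$.
- A particle sent to a node that already has $h$ particles is destroyed.

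Let $\eta_t(v)$ be the number of particles at $v$. The system never becomes empty. Each update also preserves the pointwise order between two configurations. Indeed, if only the larger configuration sends a particle, then it had strictly more particles at the sender. We refer to this property as *monotonicity*.

In law, the particles are independent biased random walks, and a walker dies when it jumps to a node with $h$ living walkers. In the proofs, dead walkers continue to move.

**Lemma 2.** *Fix $h\ge3$. For every initial configuration, every node $v$ and every $t>0$,*
$$\mathbb E\,\eta_t(v)\le C\,(t^{-1/h}+1/N).$$

*Proof.* Let the walkers start at $y_1,y_2,\dots$, and put $\rho_r(y)=\sum_ip_r(y_i,y)$. Let $s$ be an even integer such that $\delta=s^{-1/h}$ lies in $[C_0/N,\,1/C_0]$, where $C_0$ is a large constant. We first show that
$$\mathbb E\,\eta_s(v)\le(1-c)\rho_s(v)+c\,\delta. \tag{1}$$

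A *crowd* is a triple $(r,y,I)$ such that $r\in(s/2,s]$ is an integer, $\rho_r(y)\ge\delta$, and $I$ is a set of $h+1$ walkers, living or dead, that are all at $y$ at time $r$. Mark each crowd independently with probability
$$\theta(r,y)=\lambda\,(\delta/\rho_r(y))^h,$$
where $\lambda$ is a small constant. Call a marked crowd *first* if it shares no walker with another marked crowd of the same or an earlier time.

Fix $(r,y)$ with $\rho=\rho_r(y)\ge\delta$, and write $\theta=\theta(r,y)$. Since $s^{-1/2}=\delta^{h/2}$, Lemma 1(a) gives $\bar p_r\le\delta/(2h)$ when $C_0$ is large. The expected number of marked crowds at $(r,y)$ is therefore at least
$$\theta\,\frac{(\rho-h\bar p_r)^{h+1}}{(h+1)!}\ \ge\ \frac{\theta\rho^{h+1}}{2^{h+1}(h+1)!}. \tag{2}$$

Next count pairs consisting of a marked crowd at $(r,y)$ and a different marked crowd at a time $r'\le r$ that shares exactly $j$ walkers with it, where $1\le j\le h+1$. Their expected number is at most
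$$\theta\rho^{h+1-j}\sum_{y'}\theta(r',y')\,\rho_{r'}(y')^{h+1}\,p_{r-r'}(y',y)^j
\ \le\ \lambda\theta\rho^{h+1}\,\delta^h\Big(\frac{\bar p_{r-r'}}{\rho}\Big)^{j-1}.$$
Here we used $\sum_{y'}\rho_{r'}(y')p_{r-r'}(y',y)=\rho$. Because $\rho\ge\delta$, the right side is at most $\lambda\theta\rho^{h+1}(\delta^h+\bar p_{r-r'}^{\,h})$.

Now $s\delta^h=1$, and $\sum_{i=0}^{s}\bar p_i^{\,h}\le C$ by Lemma 1(a), since $h\ge3$ and $1/N\le\delta$. Summing over $r'$ and $j$ gives at most $C\lambda\theta\rho^{h+1}$. For small $\lambda$ this is less than half of the right side of (2). So the expected number of first crowds at $(r,y)$ is at least a constant multiple of $\theta\rho^{h+1}=\lambda\rho/s$.

Every crowd contains a walker that is dead at time $r$. Choose the one of least index in each first crowd. These walkers are distinct, and each choice depends only on the marks and the paths up to time $r$. The chosen walker is at $v$ at time $s$ with probability $p_{s-r}(y,v)$. Counting dead walkers at $v$, we obtain
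$$\rho_s(v)-\mathbb E\,\eta_s(v)\ \ge\ \frac{2c}{s}\sum_{s/2<r\le s}\ \sum_{y:\,\rho_r(y)\ge\delta}\rho_r(y)\,p_{s-r}(y,v)\ \ge\ c\,(\rho_s(v)-\delta).$$
This proves (1).

Put $M(t)=\max_v\mathbb E\,\eta_t(v)$. By the Markov property and the symmetry of $p$, the function $M$ is nonincreasing, and (1) gives $M(t+s)\le(1-c)M(t)+c\delta$. For any $C_1\ge2$, a bounded number of such periods turns the bound $M\le2C_1\delta$ into $M\le C_1\delta$.

Start from $M(0)\le h$ and apply this with $\delta=2^{-i}$ and $s=2^{hi}$, for all admissible $i$ in increasing order. The elapsed times form a geometric series, and the lemma follows. ∎

A *$j$-fold source* consists of $j$ independent systems and one further channel. When $v$ makes a call on that channel, it receives a *signal* if it holds a particle of each of the $j$ systems. The capacity is $\kappa$ unless stated otherwise. By Lemma 2, the expected number of signals at a node during an interval $I$ is at most
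$$C\int_I(t^{-1/h}+1/N)^j\,dt. \tag{3}$$
The next lemma supplies the converse.

**Lemma 3.** *Consider a $j$-fold source with fixed $j\ge4$. Let $U\subseteq V$, let $0<\delta<1$, and let $I\subseteq[0,t]$ be an interval, where $1\le t\le N^3$. The probability that no node of $U$ receives a signal during $I$ is at most*
$$C\left(\frac1{|U||I|\delta^j}+\frac{|I|^{-1/2}+N^{-1}}{\delta}+t\,\delta^{\kappa}\log N\right).$$

*Proof.* By monotonicity, it suffices to prove the bound when each initial particle is kept independently with probability $\delta$. Let $Y_i(v,r)$ be the number of walkers of system $i$, living or dead, at $v$ at time $r$. Let $Z$ be the sum of $\prod_iY_i(v,r)$ over the calls $(v,r)\in U\times I$ on the signal channel. Then $\mu=\mathbb EZ=\nu|U||I|\delta^j$, and
$$\mathbb E\,[Y_i(v,r)Y_i(v',r')]\le\delta^2+\delta\,p_{|r-r'|}(v,v').$$
Write $p=p_{|r-r'|}(v,v')$. Using $(1+z)^j-1\le2^j(z+z^j)$, we get
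$$\operatorname{Var}Z\le2^j\mu+C\delta^{2j}\int_I\!\int_I\sum_{v,v'\in U}\Big(\frac p\delta+\frac{p^j}{\delta^j}\Big)\,dr\,dr'.$$
We have $\sum_{v'}p^j\le\bar p_{|r-r'|}^{\,3}$, and $\int_0^{N^3}\bar p_r^{\,3}\,dr\le C$ by Lemma 1(a). Applying Lemma 1(a) also to the term $p/\delta$ yields
$$\operatorname{Var}Z\le C\mu+C\mu^2\,(|I|^{-1/2}+N^{-1})/\delta .$$
By Chebyshev's inequality, the first two terms of the lemma bound $\Pr(Z\le\mu/2)$.

Given its own path, a walker dies at any one jump with probability at most $\delta^\kappa$, because $\kappa$ other walkers must be at the target. By reversibility and Lemma 1(c), the expected number of dead walkers of one system at $(v,r)$ is at most $C\delta\cdot\delta^\kappa t\log N$.

The variable $Z$ counts pairs of a call and a $j$-tuple of walkers. By Markov's inequality, fewer than $\mu/2$ of these pairs involve a dead walker, except with probability $Ct\delta^\kappa\log N$. Any remaining pair produces a signal. ∎

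### D. Timers

Put $m=10\kappa$. A *$j$-fold stream* uses an $m\times m$ array of independent $j$-fold sources. Each node waits for a signal from any source in row 1, then from any source in row 2, and so on. After row $m$ it records a *tick* and returns to row 1.

**Lemma 4.** *Let $4\le j\le\kappa$. With probability $1-O(N^{-3})$, at every node, any two ticks in $W$ are at least $x^{j-1}$ apart, and every subinterval of $W$ of length $2mx^{j+6}$ contains a tick.*

*Proof.* By (3), a given row signals at a given node in a subinterval of $W$ of length $2x^{j-1}$ with probability at most $C/x$. All $m$ rows do so with probability at most $x^{-m/2}$.

For the other bound, apply Lemma 3 with $|U|=1$, $|I|=x^{j+6}$, $t=x^{\kappa+4}$ and $\delta=x^{-1-5/\kappa}$. One source is silent during $I$ with probability at most $C(\log N)/x$. A whole row is thus silent with probability at most $x^{-m/2}$.

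Take a union bound over nodes, rows, and intervals that start at multiples of $x^{j-1}$ or $x^{j+6}$, respectively. The total is $O(Nx^{\kappa+4-m/2})=O(N^{-3})$. Outside this event, two close ticks are impossible, and every row signals in every subinterval of length $2x^{j+6}$. ∎

For $3\le j<\kappa$, a *$j$-timer* expires at the second tick of a $(j+1)$-fold stream after the timer is started or restarted. Several timers may share a stream. On the event of Lemma 4, within $W$,
$$\text{a $j$-timer lasts at least $x^j$ and at most $x^{j+8}$.} \tag{4}$$

### E. Restarting the Network

A *fast unit* consists of one stream for each $4\le j\le\kappa$, the restart mechanism of this section, and the program of the next. Its *restart signals* come from one $(n+\kappa-1)$-fold source.

**Lemma 5.** *With probability $1-O(x^{-1/5})$, the network receives at least one restart signal in $[2x^\kappa,3x^\kappa]$, at most $x^2$ in $[x^\kappa,2N^3]$, and none in $[x^{\kappa+3},2N^3]$.*

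*Proof.* By (3), the expected number of restart signals in $[t,2N^3]$ is at most $CNt^{-(n-1)/\kappa}$. This equals $Cx$ at $t=x^\kappa$. It is at most $C/x$ at $t=x^{\kappa+3}$, because $3(n-1)\ge2\kappa$. Markov's inequality gives the last two claims.

For the first claim, use Lemma 3 with $U=V$, $I=[2x^\kappa,3x^\kappa]$, $t=3x^\kappa$ and $\delta=x^{-1-1/(4\kappa)}$. Then $|U||I|\delta^{n+\kappa-1}\ge x^{1/2}$ and $t\delta^\kappa=3x^{-1/4}$. ∎

A restart must reach every node, and waves left over from earlier restarts must die out. Each node has a *fire* flag, a *relay* flag and a *ready* flag. Each flag has its own $(n+1)$-timer, and the mechanism has its own channel. In a call on this channel, a node reacts to the flags that its partner had before the call. It *hears* if the partner's fire or relay flag was on.

1. A ready node that hears, or receives a restart signal, *fires*. It turns its fire flag on, restarts the fire timer, and reinitializes its program.
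2. If the partner's fire flag was on, the node turns its relay flag on and restarts the relay timer.
3. A node that hears or fires stops being ready and restarts the ready timer.
4. The fire and relay flags turn off when their timers expire. The node becomes ready when the ready timer expires.

Initially all nodes are ready and the other flags are off. For the rest of this section, assume that (4) and the conclusion of Lemma 5 hold and that the restart channel is regular.

**Lemma 6.** *If a node fires at a time $\tau\in[\frac32x^\kappa,x^{\kappa+4}]$, then some restart signal occurred in $[\tau-8NL,\tau]$.*

*Proof.* To a firing of $v$ at time $\tau_v$, attach the interval $[\tau_v-Ld_v,\tau_v+Ld_v]$. We use two observations.

First, suppose $v$ fires because it hears $u$. At some call in $(\tau_v-Ld_v,\tau_v)$, the fire and relay flags of $u$ were both off, since otherwise $v$ would not be ready. So during this interval either $u$ fired, or its relay flag was switched from off to on by a neighbor $z$, at some time $\sigma$. In the latter case $z$ fired in $(\sigma-Ld_z,\sigma)$. Otherwise a call from $z$ in that interval would have left the relay flag on until $\sigma$. In both cases there is an earlier firing whose interval meets that of $v$.

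Second, suppose that $z$ and $v$ are at distance at most 2 and fire at times $\tau_z<\tau_v<\tau_z+x^{n+1}$. Then $v\ne z$, by rule 3. The node $v$ hears at some time in $(\tau_z,\tau_z+Ld_z+Ld_v)$, directly or through a relay. This cannot happen before $\tau_v$, because $v$ is ready at $\tau_v$. So the two intervals meet.

Now suppose there is no signal in $[\tau-8NL,\tau]$. Follow the first observation backward until a firing before $\tau-6NL$ is reached. Each move goes back by less than $2NL$, so all these firings lie in $[\tau-8NL,\tau]$. Their intervals cover $[\tau-6NL,\tau]$.

By the Vitali covering lemma, some pairwise disjoint intervals among them have total length at least $2NL$. The degrees of the corresponding nodes then sum to at least $N$. By the second observation, these nodes have disjoint closed neighborhoods, so their degrees sum to less than $N$. This is a contradiction. ∎

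**Corollary 1.** *There is a time $t_0\in[\frac32x^\kappa,x^{\kappa+3}]$ such that every node fires in $[t_0,t_0+3NL]$, and all fire and relay flags are off throughout $[t_0+x^{n+13},2N^3]$.*

*Proof.* By Lemma 6 and (4), a period of length $x^{n+10}$ without restart signals, within the range of Lemma 6, leaves all nodes ready and all other flags off. This state persists until the next signal, whatever the timers do.

Start at the last restart signal before time $2N^3$. Move to the preceding signal as long as the gap is at most $x^{n+10}$, and let $t_0$ be the time at which this stops. By Lemma 5, we start in $[2x^\kappa,x^{\kappa+3}]$ and move back by at most $x^{n+12}$. All nodes are ready just before $t_0$, so the firing spreads to all of them within time $3NL$. The first paragraph, applied after the last signal, gives the second claim. ∎

### F. Computing the Sign after the Restart

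The program runs in *phases* and has its own channel. A node stores its phase number modulo 3. When it fires, it enters the idle phase 0 and erases all program data except its input and its last answer, which is initially $+$. It ignores the program channel while its fire flag is on.

On entering a phase, a node starts a $P$-timer. It advances when this timer expires, or when its partner in a program call is one phase ahead. In a call, the nodes exchange data after any such advance.

Assume the events of Section III-E, and that the program channel is regular. Each node keeps its fire flag on until every node has fired after $t_0$, so no old program data survive. No phase timer expires before $t_0+x^P$, and by then all fire flags are off.

Let $t_p$ be the first time at which a node enters phase $p\ge1$. By induction, as long as we remain in $W$,
$$x^P\le t_{p+1}-t_p\le x^{P+8},$$
and every node enters phase $p$ by time $t_p+3NL$. At most two consecutive phases are present at once, so the residues modulo 3 suffice. The times $\sigma_u,\sigma_v$ at which two neighbors enter a phase satisfy
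$$|\sigma_u-\sigma_v|\le L\min(d_u,d_v). \tag{5}$$

In each phase there is thus a period of length at least $x^P/2$ during which all nodes are in that phase. In this period every node meets all its neighbors. All nodes also learn the global OR of any fixed number of bits that were set on entry. Branching on such ORs keeps a finite program counter equal at all nodes. The program has three stages.

**Stage 1: a leader and rough degrees.** Initially every node is a *candidate* and starts a $(P+10)$-timer. In each phase the candidates toss fair coins. If some candidate has heads, those with tails withdraw at the end of the phase. The stage ends when a global OR reports that some $(P+10)$-timer has expired. It lasts more than $2x$ phases and at most $O(x^{18})$ phases.

Meanwhile, whenever $v$ calls a candidate, it restarts one $j$-timer for each $3\le j\le n$. If it has already called a candidate in the same phase, it first notes which of these timers have expired. Let $g(v)$ be the largest index ever noted, or 2 if there is none.

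**Lemma 7.** *Except with probability $N^{-\omega(1)}$, exactly one candidate remains, and for every $v$ a $(g(v)+10)$-timer lasts between $2Ld_v$ and $x^{20}d_v$.*

*Proof.* At least one candidate always remains. Two candidates both survive a phase only if their coins agree. Hence one candidate is left after $\lceil x\rceil$ phases, except with probability $N^22^{-x}$.

Two consecutive calls by $v$ to candidates within a phase are at most $Ld_v$ apart, by regularity. So $x^{g(v)}\le x^2d_v$, and (4) gives the upper bound.

The number of candidate neighbors of $v$ falls from more than $L$ to zero in a given phase with probability at most $2^{-L}$. We may therefore assume that it lies between 1 and $L$ in one of the first $2x$ phases.

The candidate set of this phase is a function of the coins, which are independent of the program channel. An interval of length $d_v/L$ contains no call from $v$ to this set with probability at least $1/e$. By a union bound, except with probability $N^{-\omega(1)}$, every subinterval of $W$ of length $x^{n+1}$ contains such an interval.

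In the middle of the phase, $v$ thus measures a gap of at least $d_v/L$. This gives $d_v/L\le x^{g(v)+9}$, an inequality that is also true if $g(v)=n$. Hence $x^{g(v)+10}\ge2Ld_v$. ∎

Call the remaining candidate the *root*, and call the $(g(v)+10)$-timer the *delay* of $v$.

**Stage 2: an orientation.** We maintain an ordered partition of $V$ into *blocks*, each either open or closed. Initially the root forms a closed block, followed by one open block containing all other nodes.

There are $k$ levels. Put $r_\ell=x^{n-\ell k}$, so that $r_0=N$ and $r_k=1$. At level $\ell=1,\dots,k$, the nodes of all open blocks start unlabeled and receive labels in rounds $i=1,2,\dots$. A round has three phases.

1. *Hop.* An unlabeled node of an open block takes label $2i-1$ at the end of the phase if it has a neighbor in an earlier block, or a labeled neighbor in its own block.
2. *Flood* (omitted when $\ell=k$). On entering the phase, each unlabeled node of an open block starts an $(n-\ell k+21)$-timer, its *deadline*. When it first meets a labeled node of its own block, it starts its delay. If the delay expires before the deadline, the node takes label $2i$ at once.
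3. *Test.* A global OR determines whether any node of an open block is unlabeled. If none is, the level ends.

Each open block is then split according to the labels, in increasing order. The parts with odd labels are closed and those with even labels are open. After level $k$ all blocks are closed.

Neighbors in the same block receive labels that differ by at most 2, because of the hop. It is therefore enough to store each label modulo 5, together with its parity. Two neighbors compare their blocks at the first level where their residues differ. A path is *descending* if each of its nodes lies in a strictly earlier final block than the preceding node.

**Lemma 8.** *Each level has at most $\lceil x^{k+29}\rceil$ rounds. Every node other than the root has a neighbor in an earlier final block. Every descending path has weight at most $x^{P-1}$.*

*Proof.* For $v$ in an open block, let $f(v)$ be the least weight of a path inside the block that joins $v$ to a node adjacent to an earlier block. We claim that after level $\ell$, every node of an open block satisfies
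$$f(v)\le x^{29}r_\ell. \tag{6}$$
For $\ell=0$ this follows from $f\le3N$.

Consider a flood. For a node $v$ labeled in it, let $s_v$ be the time from its entry $\sigma_v$ to its labeling. Put $s_v=0$ for nodes labeled before the flood. Suppose the delay of $v$ was started by a meeting with $u$. Lemma 7 and (5) give
$$s_v\ge s_u+2Ld_v-|\sigma_u-\sigma_v|\ge s_u+d_v .$$
Following these meetings backward gives a path among the nodes labeled in this flood. It has weight at most $s_v$ and ends next to a node with a smaller label. The deadline gives $s_v\le x^{29}r_\ell$, which proves (6).

Conversely, let $u$ be labeled before or during the flood, and let $v$ be an unlabeled neighbor in its block. Then $v$ meets $u$ within time $Ld_v$ after $\sigma_u+s_u$. By (5) and Lemma 7, the delay of $v$ expires at most
$$s_u+(2L+x^{20})d_v<s_u+x^{21}d_v$$
after $\sigma_v$. The deadline lasts at least $x^{21}r_\ell$ and expires within the phase. So the flood labels every node on any path in the block that has weight at most $r_\ell$ and starts next to a labeled node.

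We now show by induction that after round $i$, all nodes with $f\le ir_\ell$ are labeled. Here $f$ refers to the blocks at the start of the level. Take $v$ with $ir_\ell<f(v)\le(i+1)r_\ell$. Traverse an optimal path toward $v$, and let $u$ be its first node with $f(u)>ir_\ell$. Then $u$ is labeled by the end of hop $i+1$. The rest of the path has weight less than $r_\ell$, so the flood labels it. When $\ell=k$, the rest is empty. By (6) for level $\ell-1$, the number of rounds is at most $\lceil x^{29}r_{\ell-1}/r_\ell\rceil=\lceil x^{k+29}\rceil$.

Every node other than the root is closed by a hop, which gives it a neighbor in an earlier block.

Finally, each level splits a block into at most $x^{k+30}$ parts. So at most $x^{(k+30)\ell}$ blocks are closed at level $\ell$. By (6), their nodes have degree at most $x^{29}r_{\ell-1}$. A descending path visits each block at most once, so its weight is at most
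$$N+\sum_{\ell=1}^kx^{(k+30)\ell}\,x^{29+n-(\ell-1)k}\le x^{n+31k+30}\le x^{P-1}.\qquad∎$$

**Stage 3: binary addition.** Each node holds an integer in $[-A,A]$, initially $a_v$. At the start of each phase all nodes are *active*. Suppose an active node $v$ meets a node $u$ of an earlier block.

- If $u$ is passive, they swap their integers, and $u$ becomes active while $v$ becomes passive.
- If $u$ is active, they write the sum of their integers as $2b+e$, where $b$ is half the sum rounded toward zero. Then $u$ holds $e$ and stays active, while $v$ holds $b$ and becomes passive.

At the end of the phase, the root records the sign of its integer if it is nonzero, overwriting any earlier record, and sets the integer to zero. The stage ends when a global OR finds all integers zero. One more OR announces the root's record, and every node stores it as its *answer*. The program then halts.

**Lemma 9.** *With probability at least $1-x^{-1/6}$, all answers of a fast unit equal the sign of $\sum_va_v$ throughout $[2x^{\kappa+3},2N^3]$.*

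*Proof.* The events assumed so far fail with total probability $O(x^{-1/5})$. Suppose they hold.

View each active node as holding a token. In the first rule the token of $v$ moves to $u$, and in the second it disappears. A token follows a descending path and waits at most $Ld_v$ at a node $v$ other than the root. By Lemma 8, after time $Lx^{P-1}<x^P/2$ only the root is active. The last other token disappears in a meeting with the root, so the root then holds a value in $\{-1,0,1\}$. Let $e_j$ be this value in phase $j=0,1,\dots$ of the stage.

During a phase, the sum of the active integers plus twice the sum of the passive integers is constant. The same expression with absolute values does not increase. So the total absolute value at least halves in each phase. The stage ends after $O(\log N)$ phases, with
$$\sum_va_v=\sum_je_j2^j .$$
The sign of this sum is the sign of the last nonzero $e_j$, which is the root's record.

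The three stages use at most $x^{k+30}$ phases, each of length at most $x^{P+8}$. Since $P+k+38<\kappa$, the program ends before $2x^{\kappa+3}$, and hence inside $W$. By Corollary 1, no node fires again up to time $2N^3$. ∎

### G. An Upper Bound on Binary Consensus

The protocol for the sign problem has four parts.

**Fast units.** It runs $m'=12n(\kappa+1)+1$ independent fast units. By Lemma 9, more than half of them succeed, except with probability $2^{m'}x^{-m'/12}\le N^{-\kappa}$.

**A slow unit.** This is a variant of the rule of [3], run on an *output channel*. Node $v$ holds a pair $(b_v,\beta_v)$. Initially $b_v=a_v$, and $\beta_v$ is the sign of $a_v$, taken to be $+$ if $a_v=0$. In a call, two integers of opposite signs each move one unit toward zero. Otherwise, if exactly one integer is zero, its holder copies the other node's $\beta$. The nodes then swap their pairs.

**A trust bit.** A node becomes *trusting* at each tick of a separate 30-fold stream. It becomes *distrustful* at each signal of a 20-fold source of capacity 4, and is initially distrustful. The *advice* of $v$ is the majority of its $m'$ answers if it is trusting, and $\beta_v$ otherwise. The two capacities make trust prevail during $W$ and distrust prevail much later.

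**The output.** Initially $v$ outputs $\beta_v$. After each call on the output channel, each of the two nodes adopts its advice as its output, provided that the advice equals its own $\beta$ or its partner's previous output.

Every part uses finitely many states and channels, in numbers that depend only on $k$ and $A$.

**Lemma 10.** *For the sign problem, the expected convergence time of this protocol is $O(N^{1+\varepsilon})$ in clock time.*

*Proof.* Call a sign *right* if it is the sign of $\sum_va_v$. Call a configuration *settled* if all $\beta_v$ and all outputs are right. A settled configuration remains settled, whatever the advice is. Let $S$ be the time at which one is first reached, and let $T\le S$ be the convergence time.

*The slow unit.* Follow the pairs as they are swapped. Their integers only move toward zero, and their sum is conserved. So some pair has a nonzero integer of the right sign at all times. Once every two pairs have met $A$ times, no opposite signs remain. Once they have all met again, every $\beta$ is right forever.

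By [1, Lemmas 1 and 2], two objects that are swapped at every call meet within $12N^3$ expected steps from any start. On one channel this is $O(N^2)$ time. Hence, from any reachable configuration, every $\beta$ is right after time $N^3$, except with probability $CN^2e^{-cN}$.

*The outputs.* Suppose the output channel is regular and all advice is right throughout $[t,t']\subseteq[0,2N^3]$. Then right outputs stay right during this interval. Within time $NL$, a pair with a permanently right sign takes part in a call and creates a right output. This output spreads to all nodes within a further $3NL$. So all outputs are right throughout $[t+4NL,t']$.

Except with probability $O(N^{-\kappa})$, most fast units succeed, the output channel is regular, and the slow unit finishes by time $N^3$. Then all advice is right in $[N^3,2N^3]$, regardless of the trust bits. Therefore
$$\Pr(S>2N^3)=O(N^{-\kappa}). \tag{7}$$

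By (3) with $h=4$, the expected number of distrust signals in $[N,2N^3]$ is $O(N\cdot N^{-4})$. By Lemma 4, every node has a trust tick in $[x^\kappa,2x^\kappa]$, except with probability $O(N^{-3})$. When these events also go our way, all advice is right throughout $[2x^{\kappa+3},2N^3]$. The outputs are then right from time $x^{\kappa+4}$ until the configuration is settled. Thus
$$\Pr(T>x^{\kappa+4})=O(N^{-3}). \tag{8}$$

*Recovery.* We claim that $\mathbb ES=O(N^\kappa)$ from any reachable configuration. Measure time from that configuration.

By Lemma 2, all systems have density $O(1/N)$ after time $N^\kappa$. The expected number of signals from 30-fold sources in the following period of length $2N^{24}$ is $O(N^{1+24-30})$. With probability tending to one, there is thus no trust tick in this period.

Each system of capacity 4 contains a particle, and by monotonicity it dominates a single random walk. By Lemma 1(b), in any interval of length $N^3+1$ a given node receives a distrust signal with probability at least $cN^{-20}$, conditionally on the past. So all nodes receive one in the first half of the period, with probability tending to one.

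By then the slow unit has also finished with probability tending to one. In the second half of the period, each node then adopts the right output at its first call on the output channel. Hence $S\le2N^\kappa$ with probability at least $1/2$, and repeating the argument proves the claim.

Combining this claim with (7), (8) and the Markov property gives
$$\mathbb ET\le x^{\kappa+4}+2N^3\Pr(T>x^{\kappa+4})+O(N^\kappa)\Pr(S>2N^3)=O(N^{1+\varepsilon}).$$

It remains to treat graphs of bounded size. From any reachable configuration, a finite sequence of calls finishes the slow unit, brings particles of the 20 systems to each node in turn to make it distrustful, and updates all outputs. The process is a finite Markov chain, so $\mathbb ES<\infty$. There are only finitely many such graphs and inputs, and they affect only the constant. ∎

*Proof of Theorem 1.* Encode the votes as $a_v\in\{-1,0,1\}$ and apply Lemma 10. Multiplying by $N$ converts clock time to steps. ∎

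### H. An Upper Bound on Quantized Consensus

*Proof of Theorem 2.* Let $\bar Q$ be the mean. For $i=1,\dots,K$, run in parallel a copy of the sign protocol with inputs $a_v=2Q_v-2i+1$. Each node outputs the number of copies in which its output is $+$.

The inputs of copy $i$ sum to $2N(\bar Q-i+\frac12)$. If all these sums are nonzero, then once all copies have converged, every node outputs the integer nearest to $\bar Q$. Otherwise exactly one sum is zero, and $\bar Q=q+\frac12$. Once the other copies have converged, every output is $q$ or $q+1$, whatever the exceptional copy does.

In both cases the convergence time is at most the sum of the convergence times of the copies with nonzero sum. Lemma 10 completes the proof. ∎

## IV. Lower Bounds on Particular Graphs

### A. Line Graph

**Theorem 3.** *On a line of $N$ nodes, every protocol for binary voting, with any number of states, has worst-case expected convergence time $\Omega(N^2)$ steps. The same holds for quantized consensus with $K\ge4$.*

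*Proof.* Let $l=\lfloor(N-1)/2\rfloor$. For voting, give the first $l$ nodes the vote $+$, and give the other nodes either all $+$ or all $-$. For quantized consensus, give the first $l$ nodes the value 0, and give the others either all 0 or all 4. In each problem, no output is acceptable for both inputs.

Run the two executions with the same calls and random bits. The region in which their states can differ grows toward node 1 only when the edge at its boundary is used. This has probability at most $2/N$ per step. By Markov's inequality, after $s=\lfloor lN/4\rfloor$ steps the region contains node 1 with probability at most $1/2$.

If it does not, node 1 has a wrong output in one of the executions. So one of the two inputs has expected convergence time at least $s/4$. ∎

### B. Barbell Graph

Suppose that the outputs are physical loads: they start as the inputs, stay in $\{0,\dots,K\}$ with $K\ge2$, and keep their sum in every call. Join two cliques of $N/2$ nodes by one edge. Give one clique the value 0 and the other the value 2.

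At convergence every load is 1, so $N/2$ units have crossed the joining edge. That edge is used with probability $4/N^2$ per step and carries at most $K$ units each time. The expected number of steps is therefore at least $N^3/(8K)$. Separating the outputs from the conserved quantities, as in Remark 2, is necessary for any subcubic bound.

## V. Conclusions

For randomized finite-state protocols in the model of [1], the optimal exponent of the worst-case expected convergence time is 2. This holds for binary voting, and for quantized consensus with any fixed $K\ge4$. The degree bound that controls the hitting time in [1] also makes the decay of threshold coalescing walks independent of the graph. This decay lets the nodes time a computation without knowing anything about the network.

The number of states grows very quickly as $\varepsilon$ decreases, so the construction settles the exponent but is not a practical algorithm. We leave open whether a single finite-state protocol achieves $N^2\operatorname{polylog}N$ steps, and whether the random bits can be removed.
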